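# Robust Inductive Matrix Completion for Every User: Minimax Entrywise Rates under Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider inductive matrix completion (IMC) of a rank-$r$ matrix with $n$ features and ambient dimension $d$, from $N$ observations whose noise has only an $\alpha$-th moment, $1<\alpha\le2$. Existing guarantees average the error over users. We give a polynomial-time two-phase estimator that is accurate for all users and all entries at once, including users who have no ratings. Under finite variance it needs $\widetilde O(rn)$ observations at any condition number. Its entrywise error is then of order $\sigma\sqrt{rn\log d/N}$, which cannot be improved even for Gaussian noise. Under infinite variance, incoherence no longer determines the answer. The minimax entrywise rate is $\sigma\sqrt r\,S(\log d/N)^{1/q}$, where $q=\alpha/(\alpha-1)$ and $S$ is the largest ratio of sup norm to $L_q$ norm in the feature spaces. Finally, we show that the usual Huber factorization can miss the optimal rate by a polynomial factor, at every threshold and at every stationary point.

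## 1 Introduction

IMC models a rating matrix as $L^*=X_LM^*X_R^\top$, with known features and a low-rank core [Jain and Dhillon, 2013; Xu et al., 2013]. Its main attraction is cold-start prediction: once the core is learned, a user can be served from features alone.

Zhou, Dong and Kong [2026] ask for an efficient method that combines this ability with resistance to heavy-tailed, asymmetric noise. They propose gradient descent on a Huber loss and study its Frobenius error. They observe that features couple the rows and columns, which blocks the row-wise analysis available in ordinary matrix completion [Wang and Fan, 2025]. They leave infinite variance open.

A Frobenius bound says little about an individual user, since converting it into a bound for one row loses a factor $\sqrt n$. This leaves three questions. **(i)** Can every user, old or new, be served as accurately as the average user, from about $rn$ observations? **(ii)** What is the best possible accuracy when the variance is infinite? **(iii)** Is the coupling only an obstacle to proofs, or does it defeat the Huber estimator?

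**Table 1: Comparison of guarantees, omitting logarithms and incoherence parameters.**

| Work | Noise | Error controlled | Sample size |
|---|---|---|---|
| Chen [2015] | none | exact recovery | $rn$ |
| Zilber and Nadler [2022] | bounded norm | average | $n^2$ |
| Yang and Ma [2026] | sub-Gaussian | average | $\kappa^2r^2n$ |
| Wang and Fan [2025], no features | finite variance | every user | $\kappa^6r^4d$ |
| Zhou et al. [2026] | finite variance | average, but see Theorem 3.8 | $rn$ |
| This paper | finite variance | every user and entry | $rn$ |
| This paper | $\alpha$-th moment | every user and entry | $r^{q/2}S^q$ |

### 1.1 Our Contributions

**(i)** Theorem 3.4 gives one estimator with guarantees in operator norm, for every user and item, and for every entry. The per-user bound needs no assumption on the singular values. Its error is proportional to the noise level, with no additive signal term.

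**(ii)** Theorem 3.6 and Corollary 3.7 give matching entrywise lower bounds for each given pair of feature matrices. Under finite variance, all incoherent features are equally good. Under infinite variance, accurate prediction of every entry takes about $n$ observations with one-hot features, but about $\min\{n^{q/2},d\}$ with random features. Random side information can therefore be useless for the worst user while helping the average user fully.

**(iii)** Theorem 3.8 shows that the coupling is a real obstruction. With the adaptive Huber threshold, the per-user error can exceed the optimal rate by a factor of about $\sqrt n$. A single bounded noise law makes the Huber factorization inconsistent for all thresholds at once, even in Frobenius norm.

### 1.2 Related Work

Noiseless IMC is possible from a number of entries nearly linear in $n$ [Xu et al., 2013; Chen, 2015; Zhang et al., 2018]. Yang and Ma [2026] obtain Frobenius guarantees under noise at such sample sizes, using projected gradient descent. They also note that leave-one-out arguments do not carry over. Without features, sample sizes linear in the rank are known for exact completion [Chen, 2015; Hariri, 2026]. We know of no optimal entrywise guarantee for noisy IMC at sample sizes linear in $n$, even for Gaussian noise.

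We do not use the results of Zhou et al. [2026]. Their Lemma B.2 asserts restricted isometry from about $rn\log d$ entries. However, the rank-one matrix formed from the features of a typical observed entry has its squared norm inflated by about $n^2/N$.

Several ingredients are borrowed. Clipped means follow Bubeck et al. [2013], Catoni and Giulini [2018], Minsker [2018] and Fan et al. [2021]. Row-norm control and fresh samples in each round appear in Hardt [2014], Chen [2015] and Kelner et al. [2023]. Phase 2 adapts the tangent-space debiasing of Chen et al. [2019] and Xia and Yuan [2021]. The duality between optimal weights and hardest alternatives goes back to Donoho [1994]. The quantity $S$ is a Nikolskii constant, or equivalently a rescaled maximal $\ell_q$ sensitivity [Woodruff and Yasuda, 2023]. Our lower bound uses two-point laws as in Devroye et al. [2016]. The bias behind Theorem 3.8(a) is of the kind found by Neyman and Scott [1948].

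### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\operatorname{avg}$ for a uniform average. Put $d=\max(d_1,d_2)$ and $n=\max(n_1,n_2)$, and let $\kappa$ be the condition number. The Huber loss $\rho_\tau$ has derivative $\psi_\tau(z)=\operatorname{sign}(z)\min(|z|,\tau)$. The symbols $c,C,C_1,\dots$ denote positive absolute constants.

## 2 Problem Formalization and Algorithm

Let $X_L\in\mathbb R^{d_1\times n_1}$ and $X_R\in\mathbb R^{d_2\times n_2}$ have orthonormal columns. Let $x_i$ and $y_j$ be their rows multiplied by $\sqrt{d_1}$ and $\sqrt{d_2}$, and put $M=M^*/\sqrt{d_1d_2}$. Then $\operatorname{avg}_ix_ix_i^\top=I$ and $\operatorname{avg}_jy_jy_j^\top=I$. An observation is a triple $(i,j,Y)$ with

$$Y=x_i^\top My_j+\xi .$$

Write $M=U\Sigma V^\top$ for the compact SVD, and $\sigma_r$ for the smallest nonzero singular value.

Let $\mathcal X\supseteq\{x_i\}$ and $\mathcal Y\supseteq\{y_j\}$ be the finite sets of users and items to be served. They may contain new users and items that can never be sampled. Put $m=|\mathcal X|+|\mathcal Y|$ and

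$$\|A\|_{\rm row}=\max\Big\{\max_{x\in\mathcal X}\|A^\top x\|,\ \max_{y\in\mathcal Y}\|Ay\|\Big\},\qquad \|A\|_{\max}=\max_{x\in\mathcal X,\,y\in\mathcal Y}|x^\top Ay|.$$

For an error matrix $A$, the norm $\|A\|_F$ is the root mean squared error over all entries. The norm $\|A\|_{\rm row}$ is that of the worst user or item. We have $\|A\|_F\le\|A\|_{\rm row}\le\|A\|_{\max}$.

**The feature constant.** Let $|\theta|_q=(\operatorname{avg}_i|\langle x_i,\theta\rangle|^q)^{1/q}$, and use the same symbol on the item side. Define

$$S_L=\max_{x\in\mathcal X}\ \sup_{\theta\ne0}\frac{|\langle x,\theta\rangle|}{|\theta|_q},$$

define $S_R$ likewise, and put $S=\max(S_L,S_R)$. By the Hahn–Banach theorem, each $x\in\mathcal X$ has weights $a_x$ with

$$\operatorname{avg}_ia_x(i)\,x_i=x,\qquad(\operatorname{avg}_i|a_x(i)|^\alpha)^{1/\alpha}\le S.\tag{1}$$

They are found by convex minimization. Define $b_y$ in the same way for $y\in\mathcal Y$.

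Let $\nu$ be the largest squared norm of a vector in $\mathcal X$ or $\mathcal Y$. Feature incoherence is the statement $\nu\le\mu_1n$. Lemma A.1 shows that $\nu^{1/q}\le S\le\nu^{1/2}$, so $S=\sqrt\nu$ when $\alpha=2$.

**Subroutines.** Fix a noise bound $\sigma>0$, a number $R\ge\max(\|M\|_{\max},2\sigma)$, a coherence bound $k=\mu_0r$, and $\delta\in(0,1)$. Put

$$T=\lceil\log_2(R/\sigma)\rceil,\qquad\ell=\log(mT/\delta),\qquad\gamma(N')=\sqrt k\,S\,(\ell/N')^{1/q},\qquad\gamma=\gamma(N).$$

Each subroutine takes a current estimate $A$ and a scale $h$. It uses one fresh batch of expected size $N'$, with residuals $e=Y-x_i^\top Ay_j$. For a scalar or vector function $W$ of an observation, the clipped mean is

$$\operatorname{CM}(W;s)=\frac1{N'}\sum_{\rm batch}W\min\{1,\tau/\|W\|\},\qquad\tau=s\,(N'/\ell)^{1/\alpha}.$$

**SPECTRAL**$(A,h)$. With $\tau=h(N'/(\nu\ell))^{1/\alpha}$, return $A+\frac1{N'}\sum_{\rm batch}\psi_\tau(e)\,x_iy_j^\top$.

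**ROWS**$(A,h,\widetilde M,\eta)$. Find symmetric matrices $P,Q$ satisfying

$$\|P\|,\|Q\|\le1,\qquad\max_{x\in\mathcal X}\|Px\|\le\sqrt k,\qquad\max_{y\in\mathcal Y}\|Qy\|\le\sqrt k,\tag{2}$$

together with $\|(I-P)\widetilde M\|\le\eta$ and $\|\widetilde M(I-Q)\|\le\eta$. For each user and item, compute

$$g_x=QA^\top x+\operatorname{CM}\big(a_x(i)\,e\,Qy_j;\,2\sqrt kSh\big),\qquad g_y=PAy+\operatorname{CM}\big(b_y(j)\,e\,Px_i;\,2\sqrt kSh\big).$$

Return a matrix $A'$ minimizing the largest of the distances $\|A'^\top x-g_x\|$ and $\|A'y-g_y\|$.

**ENTRIES**$(A,h,\widetilde M,\bar M,\eta)$. Find symmetric $P,Q$ satisfying (2) and, for all $x\in\mathcal X$ and $y\in\mathcal Y$,

$$\|\bar M^\top x-\widetilde M^\top Px\|\le2\sqrt k\,\eta,\qquad\|\bar My-\widetilde MQy\|\le2\sqrt k\,\eta.\tag{3}$$

Let $\mathcal T(B)=B-(I-P)B(I-Q)$. For each pair $(x,y)$, compute

$$w_{xy}(i,j)=a_x(i)\langle Qy,y_j\rangle+\langle Px,x_i\rangle b_y(j)-\langle Px,x_i\rangle\langle Qy,y_j\rangle,$$

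$$g_{xy}=x^\top\mathcal T(A)y+\operatorname{CM}\big(w_{xy}\,e;\,6\sqrt kSh\big).$$

Return a matrix $A'$ minimizing $\max_{x,y}|x^\top A'y-g_{xy}|$.

> **Algorithm 1: Entrywise robust IMC**
>
> Round $t$ uses batches of size $N_t=N/(6T)$ if $t<T$, and $N_T=N/6$.
>
> **Phase 1: Every user.** Set $\bar M=0$. For $t=0,\dots,T$:
> 1. Put $h_t=2^{T-t}\sigma$ and $\eta_t=C_1h_t(\nu\ell/N_t)^{1/q}$.
> 2. Set $\widetilde M\leftarrow$ SPECTRAL$(\bar M,h_t)$, then $\bar M\leftarrow$ ROWS$(\bar M,h_t,\widetilde M,\eta_t)$.
>
> **Phase 2: Every entry.** Put $\eta=C_2\sigma\gamma/\sqrt k$ and $\beta=C_3k\eta^2/\max\{\eta,\sigma_r(\widetilde M)\}$. Set $A=0$. For $t=0,\dots,T$, set $A\leftarrow$ ENTRIES$(A,h_t+2\beta,\widetilde M,\bar M,\eta)$.
>
> **Output:** any $\widehat M$ with $\|\widehat M-\widetilde M\|\le\eta_T$, $\|\widehat M-\bar M\|_{\rm row}\le\sqrt k\,\eta$ and $\|\widehat M-A\|_{\max}\le C_4(\sigma\gamma+\beta)$.

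## 3 Theoretical Analysis

**Assumption 3.1 (Sampling).** One of the following holds.

- **(I)** There are $N$ independent observations, each at a uniformly random entry.
- **(B)** Each entry is observed independently with probability $p$, and $N=pd_1d_2$.

**Assumption 3.2 (Heavy-tailed noise).** Given the sampled positions, the noise variables are independent, with $\mathbb E\xi=0$ and $\mathbb E|\xi|^\alpha\le\sigma^\alpha$. Each entry may have its own noise law.

**Assumption 3.3 (Incoherence).** We have $\|U^\top x\|^2\le k$ on $\mathcal X$ and $\|V^\top y\|^2\le k$ on $\mathcal Y$, where $k=\mu_0r\le S^2$.

This is the standard condition on singular vectors. The restriction $k\le S^2$ costs nothing when $\alpha=2$. If it fails, Theorem 3.4 holds with $S$ replaced by $\sqrt k$.

**Theorem 3.4 (Guarantee for every user and entry).** *Suppose Assumptions 3.1–3.3 hold and*

$$N\ge(C\sqrt k\,S)^q\,T\ell.\tag{4}$$

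*In model (B), form the batches as in Appendix B.3, and assume also that $d\ge CT\nu\ell$ if $\alpha=2$, or $d\ge CTS^q(n+\ell)$ if $\alpha<2$. Then, with probability at least $1-\delta$,*

$$\|\widehat M-M\|\le C\sigma\Big(\frac{\nu\ell}N\Big)^{1/q},\qquad\|\widehat M-M\|_{\rm row}\le C\sigma\gamma,$$

$$\|\widehat M-M\|_{\max}\le C\sigma\gamma\Big(1+\min\Big\{\sqrt k,\ \frac{\sigma\gamma}{\sigma_r}\Big\}\Big).$$

*Remark 3.5 (Finite variance).* For $\alpha=2$, it suffices that $N\ge C\mu_0\mu_1rnT\ell$. Every user then has root mean squared error at most

$$C\sigma\sqrt{\mu_0\mu_1\,rn\,\ell/N}.$$

Every single entry obeys the same bound once $\sigma_r\ge\sigma\gamma$. The extra condition in model (B) only asks that the features reduce the dimension by a logarithmic factor.

For the lower bound, define $S_U$ and $S_V$ like $S_L$ and $S_R$, but with $\theta$ restricted to the range of $U$ or $V$. Both are at least $r^{1/q}$ by Lemma A.1.

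**Theorem 3.6 (Lower bound for given features).** *Fix any features and any $M$ satisfying Assumption 3.3. Let $1\le u\le N/2$, and let $p\le1/2$ in model (B). There is a rank-$r$ core $M'$ with coherence at most $9k$ and $\|M'-M\|_{\max}\le\sigma_r/2$ for which the following holds. For every estimator, there is $M^\circ\in\{M,M'\}$, with noise satisfying Assumption 3.2, such that with probability at least $4^{-u}/2$,*

$$\|\widehat M-M^\circ\|_{\max}\ge\tfrac14\min\Big\{\sigma_r,\ \sigma\max(S_LS_V,\,S_US_R)\,(u/N)^{1/q}\Big\}.$$

*The same holds for $\|\cdot\|_{\rm row}$ with the right side divided by $\sqrt k$. If $\alpha=2$, the noise may be taken i.i.d. Gaussian.*

**Corollary 3.7 (Minimax entrywise rate).** *Assume the sampling conditions of Theorems 3.4 and 3.6, with $R\ge4k\sigma$ and $\delta\le1/(8mT)$. Consider all rank-$r$ cores that satisfy Assumption 3.3, $\|M\|_{\max}\le R$ and $\sigma_r\ge\sigma\gamma$. The least entrywise error that can be guaranteed with probability $1-\delta$ is of order*

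$$\sigma\sqrt r\,S\Big(\frac{\log(1/\delta)}N\Big)^{1-1/\alpha}$$

*in each of the following cases.*

*(a) Some rank-$r$ core has coherence at most $k/9$, and either $\alpha=2$ or $r$ is bounded. The constants depend only on $\mu_0$, and on the bound for $r$ if $\alpha<2$.*

*(b) $n_1=n_2=n$, $\nu\le\mu_1n$, $\mu_0\ge C\mu_1$ and $\log m\le r\le cn^{2/q}$. The constants depend only on $\mu_0$ and $q$.*

Our last result concerns the objective of Zhou et al. [2026], which in our scaling is

$$F(Z_1,Z_2)=\frac1N\sum_{\rm observed}\rho_\tau(x_i^\top Z_1Z_2^\top y_j-Y)+\frac\lambda4\|Z_1^\top Z_1-Z_2^\top Z_2\|_F^2.\tag{5}$$

**Theorem 3.8 (Failure of the Huber factorization).** *Let $n$ be a multiple of 5 and $d_1=d_2=d$ a multiple of $n$. Let $\sigma\ge1$ and $C\sigma^2n\log^2n\le N\le cn^2$. In each case below there is an instance of model (B) with $r=1$, $\|M\|_F=1$, $\mu_0\le4$, $\mu_1\le2$, and independent centered noise of variance at most $\sigma^2$, with the following property. With probability at least $0.9$, for every $\lambda\ge0$, each stationary point of (5) with $\|Z_1Z_2^\top-M\|_F\le1/10$ satisfies*

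$$\|Z_1Z_2^\top-M\|_{\rm row}\ge c\sqrt n\,b,\qquad\|Z_1Z_2^\top-M\|_F\ge c\,b^2n/\sqrt N.$$

*(a) $b=\sigma^2n/N$, simultaneously for all $\tau\in(0,\infty]$, with $|\xi|\le3\sigma$.*

*(b) $b=\sigma^2/\tau$, for any prescribed $\tau\in[100\sigma^2,\ cN/(n\log n)]$.*

*Remark 3.9.* For the adaptive threshold $\tau\asymp\sigma\sqrt{N/n}$, part (b) gives a per-user error $\sqrt n$ times larger than $\sigma\sqrt{n/N}$. In part (a), take $\sigma=1$ and $N=n^{6/5}$. Every stationary point then has constant Frobenius error, although $\sigma\sqrt{n/N}=n^{-1/10}$. So no method that converges to a stationary point of (5) attains the rate stated in Corollary 3.8 of Zhou et al. [2026] on all such instances, however $\tau$ is tuned.

**Computational Complexity.** Algorithm 1 solves $O(mT)$ convex programs of polynomial size. It suffices to meet each norm bound within a factor of two, since this changes only constants. The ellipsoid method therefore gives polynomial running time.

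**Proof Sketch.** Clipping a residual creates a small bias, and the features can add up these biases against one user. We therefore clip separately for each query, after weighting, and only then reconcile the answers. **First**, a row-norm error bound yields an operator-norm estimate. **Second**, program (2) turns this estimate into incoherent approximate projectors, with no need for a spectral gap. **Finally**, these projectors reduce each user to a mean estimation problem of effective dimension $k$, and the row-norm error contracts.

## 4 Examples

We take $r$ and $\mu_0$ bounded, use model (I), and serve only existing users and items. By Corollary 3.7, making the entrywise error a small multiple of $\sigma$ takes about $S^q$ observations, up to logarithms.

**One-hot features.** For $n$ classes of equal size, $S=n^{1/q}$. About $n$ observations suffice for each fixed $\alpha$. Ordinary matrix completion is the case $n=d$.

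**Random features.** Let the raw features $\tilde x_i$ be independent uniform sign vectors, with $d\ge Cn$. Then $\mu_1=O(1)$ with high probability. The constant $S$ does not depend on the basis, so we may test it with $\theta=\tilde x_1$. Khintchine's inequality gives

$$\mathbb E\operatorname{avg}_i|\langle\tilde x_i,\tilde x_1\rangle|^q\le n^q/d+(qn)^{q/2}.$$

By Markov's inequality, $S\ge\frac1{20}\min\{\sqrt{n/q},\,d^{1/q}\}$ with probability at least $0.99$. Also $S\le\min\{\sqrt\nu,d^{1/q}\}$ always. For fixed $q$ the required sample size is thus about $\min\{n^{q/2},d\}$. When $d\le n^{q/2}$, the minimax entrywise rate is the same as with no features at all.

**The average user.** This distinction does not arise for the average error. When $R\asymp\sigma$, Lemma B.1 with $A=0$, followed by rank-$r$ truncation, gives Frobenius error $O(\sigma(n\ell/N)^{1/q})$ for both families.

## 5 Conclusion

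Under finite variance, side information can serve every user at the Gaussian rate from nearly $rn$ observations. Under infinite variance, the optimal entrywise rate is set by the Nikolskii constant of the features. The Huber factorization does not deliver these guarantees, but clipping separately for each query does.

**Limitations and Future Work.** The estimator splits the sample, pays the factor $T$ in (4), and takes $\alpha$, $r$ and bounds $\sigma$, $k$, $R$ as inputs. Its running time is polynomial but not nearly linear. Under Bernoulli sampling it needs a lower bound on $d$. When $\sigma_r<\sigma\gamma$, the entrywise bound can lose a factor $\sqrt k$, and we do not know whether efficient estimators must lose it.

# Supplementary Materials

**Roadmap of the Appendix.** Appendix A collects three tools. Appendix B proves the upper bound, Appendix C the lower bounds, and Appendix D the failure of the Huber factorization.

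## A Technical Lemmas

In Appendices A and B, $\mathbb E$ refers to one observation at a uniformly random entry. In both sampling models, $\sum_{\rm batch}W$ is a sum of independent terms with total expectation $N'\,\mathbb EW$.

**Lemma A.1.** *We have $\nu^{1/q}\le S\le\nu^{1/2}$ and $S_U,S_V\ge r^{1/q}$.*

*Proof.* The upper bound follows from $|\theta|_q\ge|\theta|_2=\|\theta\|$. For the lower bound, suppose that $x\in\mathcal X$ has $\|x\|^2=\nu$; the item case is the same. Then

$$|x|_q^q\le\nu^{q-2}\operatorname{avg}_i\langle x_i,x\rangle^2=\nu^{q-1},$$

so $\theta=x$ gives $S\ge\nu^{1/q}$. Apply the same argument to the vectors $U^\top x$, whose largest squared norm is at least $r$, and to the vectors $V^\top y$. ∎

**Lemma A.2 (Matrix Bernstein [Tropp, 2012]).** *Let $W$ be a matrix-valued function of an observation, with dimensions summing to at most $m$. Suppose $\|W\|\le K$ and $\|\mathbb EWW^\top\|,\|\mathbb EW^\top W\|\le v$. With probability at least $1-e^{-6\ell}$,*

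$$\Big\|\frac1{N'}\sum_{\rm batch}W-\mathbb EW\Big\|\le C\Big(\sqrt{v\ell/N'}+K\ell/N'\Big).$$

**Lemma A.3 (Clipped means).** *If $W$ is a vector of dimension less than $m$ and $\mathbb E\|W\|^\alpha\le s^\alpha$, then $\|\operatorname{CM}(W;s)-\mathbb EW\|\le Cs(\ell/N')^{1/q}$ with probability at least $1-e^{-6\ell}$.*

*Proof.* Clipping changes the mean by at most $\tau^{1-\alpha}s^\alpha$. Lemma A.2 applies to the clipped vector with $K=\tau$ and $v=\tau^{2-\alpha}s^\alpha$. For the chosen $\tau$, each of the three error terms equals $s(\ell/N')^{1/q}$. ∎

## B Proof of Theorem 3.4

### B.1 The three subroutines

The inputs of each subroutine are treated as fixed. The conclusions below hold on the events of the applications of Lemmas A.2 and A.3 made in the proofs. Write $\Delta=M-A$, so that $e=x_i^\top\Delta y_j+\xi$, and put $\phi_{ij}=\mathbb E[|e|^\alpha\mid i,j]$.

If $h\ge\max(\sigma,\|\Delta\|_{\rm row})$, then Minkowski's inequality and $\alpha\le2$ give

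$$\operatorname{avg}_j\phi_{ij}\le(2h)^\alpha\ \text{ for all }i,\qquad\operatorname{avg}_i\phi_{ij}\le(2h)^\alpha\ \text{ for all }j.\tag{6}$$

**Lemma B.1.** *If $h\ge\max(\sigma,\|\Delta\|_{\rm row})$, the output of SPECTRAL is within $C_1h(\nu\ell/N')^{1/q}$ of $M$ in operator norm.*

*Proof.* We have $\mathbb E[e\,x_iy_j^\top]=\Delta$ and $|\psi_\tau(e)-e|\le\tau^{1-\alpha}|e|^\alpha$. For unit vectors $\theta,\theta'$, Cauchy–Schwarz and (6) give

$$\mathbb E\big[\phi_{ij}|\langle x_i,\theta\rangle\langle y_j,\theta'\rangle|\big]\le\big(\mathbb E\phi_{ij}\langle x_i,\theta\rangle^2\big)^{1/2}\big(\mathbb E\phi_{ij}\langle y_j,\theta'\rangle^2\big)^{1/2}\le(2h)^\alpha.$$

So the bias has operator norm at most $\tau^{1-\alpha}(2h)^\alpha$.

Since $\psi_\tau(e)^2\le\tau^{2-\alpha}|e|^\alpha$, (6) also lets us apply Lemma A.2 with $K=\tau\nu$ and $v=\nu\tau^{2-\alpha}(2h)^\alpha$. For the chosen $\tau$, all three error terms are $O(h(\nu\ell/N')^{1/q})$. ∎

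**Lemma B.2.** *If $h\ge\max(\sigma,\|\Delta\|_{\rm row})$ and $\|\widetilde M-M\|\le\eta$, then ROWS returns $A'$ with*

$$\|A'-M\|_{\rm row}\le C\big(\gamma(N')h+\sqrt k\,\eta\big).$$

*Proof.* The pair $P=UU^\top$, $Q=VV^\top$ is feasible. Every feasible $Q$ satisfies

$$\|M(I-Q)\|\le\|\widetilde M(I-Q)\|+2\|\widetilde M-M\|\le3\eta.$$

Since $M^\top=M^\top UU^\top$, it follows that $\|(I-Q)M^\top x\|\le3\eta\|U^\top x\|\le3\sqrt k\,\eta$ for $x\in\mathcal X$.

Let $W=a_x(i)\,e\,Qy_j$. By (1), $\mathbb EW=Q\Delta^\top x$. By (1), (2) and (6),

$$\mathbb E\|W\|^\alpha\le k^{\alpha/2}\operatorname{avg}_i\big[|a_x(i)|^\alpha\operatorname{avg}_j\phi_{ij}\big]\le(2\sqrt kSh)^\alpha.$$

Lemma A.3 gives $\|g_x-QM^\top x\|\le C\gamma(N')h$. Hence $\|g_x-M^\top x\|\le C\gamma(N')h+3\sqrt k\,\eta$.

The same bound holds for $\|g_y-My\|$. Thus $M$ attains at most this value in the final minimization, and the minimizer is within twice this value of $M$. ∎

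**Lemma B.3.** *If $h\ge\max(\sigma,\|\Delta\|_{\max})$, $\|\widetilde M-M\|\le\eta$ and $\|\bar M-M\|_{\rm row}\le\sqrt k\,\eta$, then ENTRIES returns $A'$ with*

$$\|A'-M\|_{\max}\le C\gamma(N')h+\frac{Ck\eta^2}{\max(\eta,\sigma_r)}.$$

*Proof.* For any $Q$ satisfying (2), the vector $\bar My-\widetilde MQy$ is within $2\sqrt k\,\eta$ of $M(I-Q)y$, and likewise for $P$. So the true projectors satisfy (3), and every feasible pair satisfies

$$\|M(I-Q)y\|\le4\sqrt k\,\eta,\qquad\|M^\top(I-P)x\|\le4\sqrt k\,\eta.$$

We bound $|x^\top(I-P)M(I-Q)y|$ in two ways. Writing $M=MM^+M$, with $M^+$ the pseudoinverse, gives the bound $16k\eta^2/\sigma_r$. Writing $M=UU^\top M$ and using $\|U^\top(I-P)x\|\le2\sqrt k$ gives the bound $8k\eta$. Therefore

$$\|M-\mathcal T(M)\|_{\max}\le16k\eta^2/\max(\eta,\sigma_r).$$

By (1) and isotropy,

$$\mathbb E[w_{xy}e]=x^\top(\Delta Q+P\Delta-P\Delta Q)y=x^\top\mathcal T(\Delta)y.$$

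The function $j\mapsto\langle Qy,y_j\rangle$ has $L_\alpha$ norm at most its $L_2$ norm, which is $\|Qy\|\le\sqrt k$. The same holds for $i\mapsto\langle Px,x_i\rangle$. So $w_{xy}$ has $L_\alpha$ norm at most $2\sqrt kS+k\le3\sqrt kS$.

Here $\phi_{ij}\le(2h)^\alpha$ at every entry. Lemma A.3 thus gives $|g_{xy}-x^\top\mathcal T(M)y|\le C\gamma(N')h$. The final minimization again loses at most a factor of two. ∎

### B.2 Independent sampling

Split the observations into $3T$ short batches and three long ones. Rounding their sizes affects only constants. Each batch is independent of the inputs of the subroutine that uses it. There are at most $2Tm^2$ applications of Lemmas A.2 and A.3, so all succeed with probability at least $1-\delta/2$. By (4), $\gamma(N_t)$ is below any prescribed absolute constant.

**Phase 1.** We claim that $\|\bar M-M\|_{\rm row}\le h_t$ at the start of round $t$. This holds at $t=0$ because $h_0\ge R$.

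Given the claim at round $t$, Lemma B.1 gives $\|\widetilde M-M\|\le\eta_t$. Lemma A.1 gives $\sqrt k\,\eta_t\le C_1\gamma(N_t)h_t$. By Lemma B.2, the new row error is at most $C\gamma(N_t)h_t$. For $t<T$, this is at most $h_t/2=h_{t+1}$.

Since $h_T=\sigma$, for large $C_2$ the last round gives

$$\|\widetilde M-M\|\le\eta_T\le\eta,\qquad\|\bar M-M\|_{\rm row}\le\sqrt k\,\eta.$$

**Phase 2.** By Weyl's inequality, $\max\{\eta,\sigma_r(\widetilde M)\}$ is within a factor of two of $\max(\eta,\sigma_r)$. So for large $C_3$, the last term in Lemma B.3 is at most $\beta$. Moreover

$$\beta\le C\sigma\gamma\min\{\sqrt k,\ \sigma\gamma/\sigma_r\}.$$

Initially $\|A-M\|_{\max}\le h_0$. If the error is at most $h_t+2\beta$ before a short round, then after it the error is at most $(h_t+2\beta)/2+\beta=h_{t+1}+2\beta$. The long round gives error at most $C\gamma(\sigma+2\beta)+\beta\le C_4(\sigma\gamma+\beta)$.

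Hence $M$ satisfies the three output constraints. The theorem follows from the triangle inequality.

### B.3 Bernoulli sampling

Transposing if necessary, let $d_1=d$. Assign each row independently to one of $3T+3$ groups. Group $I_g$ has probability $\pi_g=1/(6T)$ for a short batch and $\pi_g=1/6$ for a long one. Batch $g$ consists of all observations in the rows $I_g$. Given the groups, the batches are independent.

With probability at least $1-\delta/2$, every group satisfies

$$\tfrac12\le\frac{|I_g|}{\pi_gd}\le2,\qquad\tfrac14I\preceq\Sigma_g:=\operatorname{avg}_{i\in I_g}x_ix_i^\top\preceq4I,\qquad\big(\operatorname{avg}_{i\in I_g}|\langle x_i,\theta\rangle|^q\big)^{1/q}\ge\tfrac18|\theta|_q\ \ \text{for all }\theta.$$

The first two claims are the scalar and matrix Chernoff bounds [Tropp, 2012], since $d\ge CT\nu\ell$. For $q=2$ they imply the third.

For $q>2$, consider the seminorm $\theta\mapsto((\pi_gd)^{-1}\sum_{I_g}|\langle x_i,\theta\rangle|^q)^{1/q}$. If $|\theta|_q=1$, each summand is at most $S^q$. So the seminorm lies in $[1/2,2]$ except with probability $2\exp(-c\pi_gd/S^q)$. Take a union bound over a $1/10$-net of the unit sphere of $|\cdot|_q$, which has at most $21^n$ points. On the whole sphere the seminorm is then at most $2/0.9$, and hence at least $1/4$. This proves the third claim.

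Now regard batch $g$ as an instance on $I_g\times[d_2]$, with all other rows treated as new users. Use the coordinates $x'=\Sigma_g^{-1/2}x$ and $A'=\Sigma_g^{1/2}A$, in which the features are isotropic.

Predictions and $\|\cdot\|_{\max}$ are unchanged. Singular values and $\|\cdot\|_{\rm row}$ change by at most a factor of two. The new left coherence of $x$ is $\|(U^\top\Sigma_gU)^{-1/2}U^\top x\|^2\le4k$. The new feature constants are at most $4\nu$ and $8S$.

Run each subroutine in these coordinates, with $(h,\eta,k,\nu,S)$ replaced by $(2h,2\eta,4k,4\nu,8S)$, and map its output back. Lemmas B.1–B.3 then hold with larger absolute constants, and Section B.2 applies unchanged. ∎

## C Proofs of Theorem 3.6 and Corollary 3.7

### C.1 Proof of Theorem 3.6

By symmetry assume $S_LS_V\ge S_US_R$. Choose $\theta$ attaining $S_L$, and a unit vector $z$ such that $Vz$ attains $S_V$. Put $\Delta=\theta(Vz)^\top$ and $M'=M+\Delta$, with $\theta$ scaled so that

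$$\|\Delta\|_{\max}=\tfrac12\min\{\sigma_r,\ \sigma S_LS_V(u/N)^{1/q}\}.$$

Both the maximum norm and the $L_q$ norm factor over rows and columns. Writing $\Delta_{ij}=x_i^\top\Delta y_j$, we obtain

$$\operatorname{avg}_{ij}(2|\Delta_{ij}|/\sigma)^q\le u/N.\tag{7}$$

**Coherence.** We have $\|\theta\|\le\max_x|\langle x,\theta\rangle|\le\|\Delta\|_{\rm row}\le\sigma_r/2$. Also $M'=U'\Sigma V^\top$ with $U'=U+\theta z^\top\Sigma^{-1}$. The smallest singular value of $U'$ is at least $1/2$, and $\|U'^\top x\|\le\sqrt k+1/2$. So $M'$ has rank $r$ and coherence at most $(2\sqrt k+1)^2\le9k$.

**Noise.** Under $M$, use no noise. Under $M'$, put $\pi_{ij}=\min\{1,(2|\Delta_{ij}|/\sigma)^q\}$. Let $Y-x_i^\top My_j$ equal $\Delta_{ij}/\pi_{ij}$ with probability $\pi_{ij}$, and zero otherwise.

This noise is centered, and it vanishes if $\pi_{ij}\in\{0,1\}$. Otherwise its $L_\alpha$ norm is at most $2|\Delta_{ij}|\pi_{ij}^{-1/q}=\sigma$.

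**Testing.** Couple the two experiments by using the same positions. Since $1-s\ge4^{-s}$ on $[0,1/2]$, (7) shows that the data coincide with probability at least $4^{-u}$, in either sampling model. On that event, the estimate is at distance at least $\|\Delta\|_{\max}/2$ from one of the two cores. So the two failure probabilities sum to at least $4^{-u}$. The row statement follows from $\|\Delta\|_{\rm row}\ge\|\Delta\|_{\max}/\sqrt k$.

For $\alpha=2$ and Gaussian noise, (7) bounds the Kullback–Leibler divergence by $u/8$. By the Bretagnolle–Huber inequality, the failure probabilities sum to at least $\frac12e^{-u/8}\ge4^{-u}$. ∎

### C.2 Proof of Corollary 3.7

The upper bound is Theorem 3.4, since $\ell\asymp\log(1/\delta)$.

For the lower bound, take $U,V$ of coherence at most $k/9$. Apply Theorem 3.6 to $M=2\sigma\gamma\,UV^\top$ with $u=\log_4(1/(4\delta))$. Both $M$ and $M'$ lie in the stated class. In case (a), the bound $S_U,S_V\ge r^{1/q}$ finishes the proof.

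In case (b), we construct $U$ and $V$ with $S_U,S_V\ge c\sqrt{r/(q\mu_1)}$. Let $G$ be an $n\times r$ standard Gaussian matrix, with first column $G_1$. Chevet's inequality [Vershynin, 2018, §8.7] gives

$$\mathbb E\sup_{\|z\|=1}|Gz|_q\le C\Big(\mathbb E|G_1|_q+\sqrt r\sup_{\|\theta\|=1}|\theta|_q\Big)\le C\big(\sqrt{q\nu}+\sqrt r\,\nu^{1/2-1/q}\big)\le C\sqrt{q\nu}.$$

By Markov's inequality and standard Gaussian tail bounds, with positive probability we have simultaneously

$$\sup_{\|z\|=1}|Gz|_q\le C\sqrt{q\nu},\qquad\sigma_{\min}(G)\ge\sqrt n/2,\qquad\max_y\|G^\top y\|^2\le C\nu(r+\log m).$$

Then $V=G(G^\top G)^{-1/2}$ has coherence at most $C\mu_1r\le k/9$, and $|Vz|_q\le C\sqrt{q\mu_1}\,\|z\|$. Some $y$ has $\|V^\top y\|\ge\sqrt r$, so taking $z=V^\top y$ gives the required bound on $S_V$. Construct $U$ in the same way. ∎

## D Proof of Theorem 3.8

### D.1 The instance

Divide the rows, and also the columns, into $n$ classes of equal size. The column features are the class indicators. Among the row classes, $n/5$ form *group 1*, another $n/5$ form *group 2*, one is *special*, and the rest are *idle*. Put

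$$D=N/n,\qquad\Gamma=c_2\sqrt n\,\max\{1,\ b\sqrt{n/D}\},$$

with $c_2$ a small constant. The row feature space consists of the vectors that equal some $a_1$ on group 1, some $a_2$ on group 2, $u_0=\Gamma(a_1-a_2/2)$ on the special class, and an arbitrary constant on each idle class. This space has dimension $3n/5+1$. Its vectors are constant on classes, so $\|x_i\|^2\le n$ and $\mu_1\le2$.

Let $L^*$ equal 1 on group 1, 2 on group 2, and 0 elsewhere. Then $r=1$, $\|M\|_F=1$ and $\mu_0=4$.

Only group 1 is noisy. Its noise is centered and takes two values, $h_+$ and $-h_-$, so its variance is $h_+h_-$. We take

$$(h_+,h_-)=(\sigma/3,\ 3\sigma)\ \text{ in case (a)},\qquad(h_+,h_-)=(\sigma^2/(2\tau),\ 2\tau)\ \text{ in case (b)}.$$

For column class $j$, let $A_j$, $B_j$ and $w_j$ count the observations in group 1, group 2 and the special class. Split $A_j=A_j^++A_j^-$ by the sign of the noise. By Chernoff bounds, the following hold with probability at least $0.95$:

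- Every $A_j^\pm$ and $B_j$ is within $C\sqrt{D\log n}$ of its mean. In particular, $A_j$ and $B_j$ are within 1% of $D/5$.
- $\sum_jw_j\le2D\le n/2$.
- In case (b), $\tau A_j^-\le D/100$ for all $j$, and $\tau\sum_jA_j^-\le0.51\,h_+N/5$.

For the last item, a negative noise value has probability at most $h_+/(2\tau)$, and $\mathbb E\sum_jA_j^-$ is large by the upper bounds on $\tau$ and $N$.

### D.2 The stationarity equations

Fix a stationary point with Frobenius error at most $1/10$, and write $\psi=\psi_\tau$. If $\lambda>0$, differentiating along the rescaling $(sZ_1,Z_2/s)$ shows that the factors are balanced. So the penalty has zero gradient, and the data term is stationary. This property survives rescaling.

The error bound forces $a_2\ne0$. Rescale so that $a_2=2$, and write $a_1=1+t$, so that $u_0=\Gamma t$. Let $v_j=1+z_j$ be the value of the column factor on class $j$. The error bound gives $\operatorname{avg}_jz_j^2\le1/80$.

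The special class therefore has row error at least $\Gamma|t|/2$, and the Frobenius error is at least $\Gamma|t|/(2\sqrt n)$. It suffices to prove that $|t|>c_1b$ for a small absolute constant $c_1$. **Suppose instead that $|t|\le c_1b$.**

Multiplying the equation of an idle class by its coefficient shows that all its residuals vanish. Differentiating in $v_j$ and in $a_2$ then gives

$$\Phi_j(z_j)+w_ju_0\psi(u_0v_j)=0,\tag{8}$$

$$\sum_jB_jv_j\psi(2z_j)=\frac\Gamma2\sum_jw_jv_j\psi(u_0v_j),\tag{9}$$

where

$$\Phi_j(z)=2B_j\psi(2z)-a_1\Psi_j(t+a_1z),\qquad\Psi_j(s)=A_j^+\psi(h_+-s)-A_j^-\psi(h_-+s).$$

The function $\Phi_j$ is nondecreasing and $2D$-Lipschitz. Because $a_1A_j<2B_j$, it has exactly one root $\bar z_j$, and $|2\bar z_j|<\tau$. This is also the root of

$$\Lambda_j(z)=4B_jz-a_1\Psi_j(t+a_1z),$$

which increases with slope at least $4B_j$.

**Lemma D.1.** *Outside an event of probability $0.05$, which in case (a) does not depend on $\tau$, we have $-1/2\le\bar z_j\le2$ for all $j$, and*

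$$\sum_jB_j(\bar z_j+\bar z_j^2)\ge cN\min(\tau,b).\tag{10}$$

*Proof in case (a).* We first prove the upper bound. Some class $j_0$ has $w_{j_0}=0$ and $|z_{j_0}|\le1$, so $\Lambda_{j_0}(z_{j_0})=0$. Concentration of the counts gives $|\Lambda_j(z_{j_0})|\le C\sigma\sqrt{D\log n}\le4B_j$ for all $j$. Hence $\bar z_j\le2$.

Suppose $\tau<2h_+$. For $s\le h_+/2$ we have $\Psi_j(s)\ge\tau(A_j^+/4-A_j^-)\ge0.02\,\tau D$. This gives $\Lambda_j(\tau/50)\le0$. So $\bar z_j\ge\tau/50$, and (10) follows.

Suppose $\tau\ge2h_+$. Put $E_j=h_+A_j^+-h_-A_j^-$ and $\zeta_j=E_j/(4B_j+A_j)$. Concentration of the counts gives $|\zeta_j|\le0.01$.

Given the sampled positions, the $\zeta_j$ are independent and centered, with variance of order $b$ and fourth moment $O(b^2)$. By Chebyshev's inequality,

$$\sum_jB_j(\zeta_j+\zeta_j^2)\ge cNb$$

except with probability $C/(nb)\le0.05$.

For $|s|\le h_+$ we have $\Psi_j(s)\ge E_j-A_js$. Therefore $\Lambda_j$ is nonpositive at

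$$\frac{a_1(E_j-A_jt)}{4B_j+a_1^2A_j}=\zeta_j+O(|t|),$$

and so $\bar z_j\ge\zeta_j-C|t|\ge-1/2$. The function $z+z^2$ increases on $[-1/2,\infty)$. Thus the left side of (10) is at least $cNb-CN|t|$, which suffices for small $c_1$.

*Proof in case (b).* Consider the number

$$\frac{a_1\big(A_j^+(h_+-t)-\tau A_j^-\big)}{4B_j+a_1^2A_j^+}.$$

It lies in $[-1/2,1/2]$. At this point, exactly the observations with negative noise are clipped, so it equals $\bar z_j$. The ratio $B_j/(4B_j+a_1^2A_j^+)$ lies in $[1/5.1,\,1/4]$, and $\sum_jA_j^+\ge0.98N/5$. Hence

$$\sum_jB_j\bar z_j\ge a_1\Big(\frac{0.99\cdot0.98}{5.1}-\frac{0.51}4\Big)\frac{h_+N}5\ge cNb.\qquad∎$$

### D.3 The contradiction

The map $v\mapsto u_0\psi(u_0v)$ is nondecreasing and vanishes at zero. So (8) gives $0\le v_j\le\bar v_j:=1+\bar z_j\le3$.

Put $H_j=|\psi(u_0v_j)|$, so that $H_j\le\min(\tau,3|u_0|)$. By (8) and the Lipschitz bound, $w_j|u_0|H_j\le6D$. If $w_j\ge1$, this yields $H_j^2\le3|u_0|H_j\le18D$. Thus, whenever $w_j\ge1$,

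$$H_j\le C\min\{\tau,\ \Gamma b,\ \sqrt D\}.\tag{11}$$

Let $\omega_j=\psi(2\bar z_j)-\psi(2z_j)\ge0$. By (8), $2B_j\omega_j\le w_j|u_0|H_j$. Moreover,

$$\bar v_j\psi(2\bar z_j)-v_j\psi(2z_j)=v_j\omega_j+2\bar z_j(\bar z_j-z_j)\le6\omega_j.$$

To check the inequality, we may assume $\bar z_j>0$. If $2z_j\ge-\tau$, then $2(\bar z_j-z_j)=\omega_j$ and $\bar z_j\le2$. Otherwise $2\bar z_j\le\omega_j$ and $\bar z_j-z_j\le3$.

Multiply by $B_j$, sum over $j$, and use (9), (11) and $|u_0|\le\Gamma$. This gives

$$2\sum_jB_j(\bar z_j+\bar z_j^2)\le C\Gamma\sum_jw_jH_j\le C\Gamma D\min\{\tau,\ \Gamma b,\ \sqrt D\}.$$

By the choice of $\Gamma$, we have $\Gamma D\le c_2N$ and $\Gamma D\min\{\Gamma b,\sqrt D\}\le c_2Nb$. So the right side is at most $Cc_2N\min(\tau,b)$. For small $c_2$ this contradicts (10). Hence $|t|>c_1b$, which proves the theorem. ∎
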